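# PERSISTENCE OR INERTIA? EXACT IDENTIFICATION OF SWITCHING REGIMES AROUND A SHARED ANCHOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A treatment may be repeated because the previous choice creates inertia or because a hidden behavioral regime persists. Shared-anchor switching models contain both mechanisms, and their explanations assume that data can separate the two. We settle this question for the stay-or-redraw regime kernel at a given persistence scale, when choices depend on the previous action and on a context with overlap. Every law generated by the model has exactly one representation with the fewest regimes, and every other representation reduces to it by an explicit merging rule. The anchor may be unknown, regimes may outnumber actions, and no rank, separation or genericity condition is needed. A single interaction that differs between two regimes identifies the whole model, including its persistence scale and number of regimes. With an unrestricted transition matrix, uniqueness fails even when the anchor is known. The $K$-regime dynamic logit has at least $\binom{2K-4}{K-2}$ exactly equivalent parameter values throughout an open set, and at most $\binom{2K-1}{K-1}$ almost everywhere. These bounds differ by a factor of less than eight.

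## 1 INTRODUCTION

Switching choice models explain sequential behavior by a few persistent strategies (Ashwood et al., 2022). Anonymous (2027) gives these strategies a common reference: each regime chooses by a softmax of a shared value anchor minus its own action cost. The fitted costs are then used to audit treatment decisions.

Consider a patient who stays on one drug for months although the anchor prefers another. An audit may attribute this to reluctance to change any regimen, or to a persistent regime that favors this drug. The two explanations call for different responses. Separating them is the problem of state dependence versus heterogeneity (Heckman, 1981), here with heterogeneity that changes over time.

The source paper assumes that the regime kernels are identified (its Assumption 1), bases its cost-identification and consistency theorems on that assumption, and leaves it unproved for history-dependent contexts. Existing theory does not supply it. Results for hidden Markov models exclude dependence on the previous action, and recent results for switching autoregressions use continuous observations. Spectral arguments for discrete data (Hu & Shum, 2012; Higgins & Jochmans, 2026) need rank conditions and eigenvalues that distinguish every pair of regimes. When regimes share an anchor and differ only in treatment-identity costs, all these eigenvalues coincide. Appendix A gives a fuller comparison.

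We show that the answer depends on the regime transition kernel. The kernel used in the source paper either keeps the regime or redraws it from a fixed distribution. Under this kernel, once the persistence scale is fixed, the only ambiguity is the presence of regimes whose posterior odds depend on nothing but the last record. Under an unrestricted kernel, eigenvalues of the dynamics can be reassigned between persistence and inertia in exponentially many ways.

The main difficulty is to cover every parameter value, including those where the usual rank conditions fail. We first show that equivalent models form a convex set, so that nonuniqueness gives a linear relation among regime posteriors. We then study this relation along the edges of a polytope of beliefs. On each edge, the relation must split into smaller pieces, since otherwise a Perron root would be both constant and unbounded. The smallest piece consists of regimes that can be merged.

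## 2 MODEL

### 2.1 Sequential decision data

A *record* $Y_m=(a_m,\Delta_m,\xi_{m+1})$ holds the action just taken, the positive gap to the next decision, and the context of that decision. Records lie in a finite set $\mathcal Y=\mathcal A\times\mathcal D\times\Xi$, with $|\mathcal A|\ge2$. After record $x$, regime $u$ chooses according to

$$p(a\mid x,u)\propto\exp\{Q_{\rm anc}(x,a)-C_u(x,a)\}.\tag{1}$$

The anchor and costs are arbitrary real functions, and the temperature is absorbed into them.

**Assumption A (Contexts).** Given the observed history and the current action, the next gap and context are independent of the current and past regimes, and each of their values has positive probability.

This mechanism may be unknown and may depend on the entire observed history. It cancels from the regime filter, so we can replace it by uniform draws without changing any conditional action probability. Regime $u$ then becomes a positive stochastic matrix $e_u(x,y)$ on $\mathcal Y$. Corollary 9 relaxes both finiteness and overlap.

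### 2.2 Switching behavioral regimes

A *refresh model* $\theta=(\tau,\pi,e_1,\dots,e_K)$ consists of a persistence scale $\tau>0$, a positive probability vector $\pi$, and distinct positive stochastic matrices $e_u$. Regimes with identical matrices are counted once. The process evolves by

$$Y_m\sim e_{U_m}(Y_{m-1},\cdot),\qquad U_{m+1}\sim\Pi_{Y_m}(U_m,\cdot),$$

$$\Pi_y=\alpha_yI+(1-\alpha_y)\mathbf 1\pi^\top,\qquad \alpha_y=e^{-\Delta(y)/\tau}.\tag{2}$$

This is the clinical kernel of Anonymous (2027). Equality of models always means equality up to relabeling.

### 2.3 Equivalence and reduced models

The chain $(U_m,Y_m)$ has positive transitions. Let $\mathbb P$ be the stationary law of its records. Two models are *equivalent* if they have the same $\mathbb P$.

Models that give the same action probabilities at all histories, under any initial conditions, are equivalent by convergence to stationarity. Conversely, equivalent models give the same action probabilities when each starts from its stationary regime distribution given the first record.

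For a history $h=y_0\cdots y_m$, write

$$\rho^+_u(h)=\Pr(U_m=u\mid h),\qquad \rho_u(h)=\Pr(U_{m+1}=u\mid h)$$

for the stationary post-action and pre-action posteriors. We use three further notions.

- Regimes $u\ne v$ are **clones** if $\rho_u(h)/\rho_v(h)$ depends only on the last record of $h$. A model without clones is **reduced**.
- Regimes $u,v$ **differ in an interaction** if $\log e_u(x,y)-\log e_v(x,y)$ is not of the form $f(x)+g(y)$. In (1), this says that $C_u-C_v$ is not of the form $f(x)+g(a)$.
- The **predictive rank** $k$ is the dimension of the span of the functions $h\mapsto\mathbb P(\omega\mid h)$, where $\omega$ ranges over finite future words and $h$ over histories with a fixed last record. By Lemma 2, $k\le K$ and $k$ does not depend on that record.

To *merge* a class $I$ of clones, replace it by one regime with

$$\pi_I=\sum_{u\in I}\pi_u,\qquad e_I(x,y)=\frac{\sum_{u\in I}\rho_u(h)\,e_u(x,y)}{\sum_{u\in I}\rho_u(h)},\tag{3}$$

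where $h$ is any history ending in $x$.

## 3 MODEL ANALYSIS

### 3.1 Main results

**Uniqueness at every parameter value.** For fixed $\tau$, two refresh models are equivalent if and only if merging their clones produces the same model (Theorem 6). A $K$-regime model is therefore identified among models with the same $\tau$ and at most $K$ regimes if and only if it is reduced. Unless the records form a first-order Markov chain, only finitely many values of $\tau$ are compatible with their law.

**Identification of persistence.** Each of the following conditions identifies $\tau$ as well (Theorem 7):

- One pair of regimes differs in an interaction, such as a continuation cost or a lab–treatment cost. Competing models may have any number of regimes.
- At least two gap values occur, and the model class lets gaps affect choices only through the regime. Again the number of regimes is unrestricted.
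- The predictive rank equals $K\ge3$, and competing models have at most $K$ regimes.

Fewer than $4K$ decisions suffice to distinguish models with at most $K$ regimes, whatever the number of actions and contexts (Proposition 8).

**Exponential ambiguity under unrestricted transitions.** Take binary actions, no other context, an arbitrary positive transition matrix $\Pi$, and

$$\Pr(a_m=1\mid a_{m-1}=x,\ U_m=u)=\Lambda(\gamma x+\vartheta_u),\tag{4}$$

where $\Lambda$ is the logistic function. This is (1) with anchor $\gamma xa$ and costs $-\vartheta_ua$. Let $N(\theta)$ count the $K$-regime models of this form that are equivalent to $\theta$, up to relabeling. Theorem 11 shows that

$$N(\theta)\le\binom{2K-1}{K-1}\ \text{almost everywhere},\qquad N(\theta)\ge\binom{2K-4}{K-2}\ \text{on a nonempty open set}.$$

The largest ambiguity on a set of positive measure thus has order $4^K/\sqrt K$. The equivalent models share the same $\gamma$, so prescribing the correct anchor does not remove it.

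### 3.2 Consequences for anchor-based diagnostics

Once the kernels are identified, (1) determines all action contrasts of $C_u-C_v$ without knowledge of the anchor. Prescribing the anchor then determines the contrasts of each $C_u$, as in Theorem 2 of the source paper. Replacing (2) by a free transition matrix can destroy these guarantees.

## 4 EXAMPLES

### 4.1 Pure inertia can appear as any number of regimes

Take a constant gap and no context. Consider an agent who repeats the last action with probability $\alpha$ and otherwise draws from a positive distribution $\nu$:

$$p(x,y)=\alpha\mathbf 1\{x=y\}+(1-\alpha)\nu(y).$$

Choose any $K$ distinct positive functions $f_u$ with $\sum_y\nu(y)f_u(y)=1$ and $\sum_u\pi_uf_u\equiv1$. Set

$$e_u(x,y)=\frac{p(x,y)f_u(y)}{\alpha f_u(x)+1-\alpha}.$$

This is a refresh model with persistence $\alpha$, anchor $\log p$, and treatment-identity costs $-\log f_u$. It has exactly the law of the original agent: apply Lemma 3 with $\psi_u(h)=f_u(x)$ for $h$ ending in $x$. All its regimes are clones. The merging step in Theorem 6 therefore cannot be omitted.

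### 4.2 Persistence and inertia can be exchanged

Let actions and regimes take values $\pm1$, with uniform $\pi$, constant $\alpha$, and

$$e_u(x,y)=\tfrac12\{1+y(\beta x+\delta u)\}.$$

Let $m(h)$ be the conditional mean of the next action, and put $c=\beta(1-\alpha\beta)+\alpha\delta^2$. Stationarity gives $m(x)=cx/(1-\alpha\beta)$. For $h$ ending in $x$, Bayes' rule gives

$$m(hy)=\frac{(\alpha+\beta)m(h)+cy-\alpha\beta x\{1-y\,m(h)\}}{1+y\,m(h)}.$$

The law depends only on $\alpha+\beta$, $\alpha\beta$ and $c$. Hence the following two models, both with $c=22/49$, are equivalent.

| | Persistence $\alpha$ | Lag effect $\beta$ | $\delta$ | Lag odds ratio $e^\gamma$ | Odds ratio between regimes |
|---|---|---|---|---|---|
| Model I | 1/4 | 1/2 | 3/14 | 54/5 | 10/3 |
| Model II | 1/2 | 1/4 | 19/28 | 54/5 | 135/2 |

Model II has twice the persistence scale and a regime odds ratio about twenty times as large. The predictive rank is two, since $m(1)=176/343$ differs from $m(11)=707/1384$. The restriction $K\ge3$ in Theorem 7(c) is therefore necessary.

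## 5 CONCLUSION

Under the refresh kernel, the observable law and the persistence scale determine a single reduced decomposition of behavior. One heterogeneous interaction determines the scale too. Under unrestricted transitions, exponentially many decompositions can share the same anchor and the same law. The choice of transition kernel thus bears directly on whether fitted regimes can be interpreted.

## A Related Work

Hidden Markov models are generically identifiable (Allman et al., 2009). An ergodic, invertible transition matrix and distinct emissions are sufficient (Alexandrovich et al., 2016). Theorem 11 shows that adding one shared lag coefficient makes both conclusions false. Balsells-Rodas et al. (2026) and Hulsman et al. (2026) identify switching autoregressions with Gaussian or continuous exponential-family noise under very general switching. They establish linear independence of the laws attached to all regime paths. That independence is impossible when regimes outnumber the possible records.

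The closest results for discrete data are those of Hu & Shum (2012) and Higgins & Jochmans (2026). They allow general latent transitions and use only four or five observations. Their rank conditions limit the number of latent states by the number of observed values, and their eigenvalues must separate all latent states. The cross-ratio operator in Lemma 4 is the device of Hu and Shum. We show that under (2) it need only have two different eigenvalues, and Proposition 5 treats the case where it is scalar. Connault (2014) shows that discrete choice models with hidden states have a generic identification structure, which can be checked model by model. Theorem 6 instead covers every parameter value and every $K$.

Several other ingredients have earlier sources. Predictive spaces and changes of basis between equivalent models come from realization theory (Gilbert, 1959; Ito et al., 1992). Proposition 8 adapts the dimension argument for automata in Paz (1971). Recursion (5) has the form of the statistic of Shiryaev (1963). Section 4.1 uses a Doob transform, in the manner of the intertwinings of Rogers & Pitman (1981). In linear models, the confusion between lagged adjustment and serially correlated errors is classical (Griliches, 1967); Section 4.2 and Theorem 11 give exact nonlinear counterparts. The triangular construction in Theorem 11 is inspired by Sourour (1986).

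## B Theoretical Properties and Proofs

We use the Perron–Frobenius theorem, analytic dependence of simple eigenvalues, and connectedness of the edge graph of a polytope.

### B.1 Regime-layer setup

Let $\mathcal H_x$ be the set of histories ending in $x$. Write $e(x,y)=(e_u(x,y))_u\in\mathbb R^K$, and let $\odot$ denote the entrywise product. Put $\phi_u=\rho_u/\pi_u$ and $\psi_u=\rho_u^+/\pi_u$. For $h\in\mathcal H_x$, Bayes' rule and (2) give

$$\mathbb P(y\mid h)\,\psi_u(hy)=e_u(x,y)\,\phi_u(h),\qquad \phi_u(h)=\alpha_x\psi_u(h)+1-\alpha_x.\tag{5}$$

Also $\sum_u\pi_u\phi_u=\sum_u\pi_u\psi_u=1$.

Let $F_x$ be the span of the functions $\mathbb P(\omega\mid\cdot)$ on $\mathcal H_x$. Define $\Gamma_{xy}:F_y\to F_x$ by $(\Gamma_{xy}f)(h)=\mathbb P(y\mid h)f(hy)$. These objects depend only on $\mathbb P$. In $\mathbb R^K$, define

$$R_x=\operatorname{span}\{\phi(h):h\in\mathcal H_x\},\qquad R_x^+=\operatorname{span}\{\psi(h):h\in\mathcal H_x\}.$$

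**Lemma 1 (Closed paths separate regimes).** *Let $V_x\subseteq\mathbb R^K$ be subspaces containing $\mathbf 1$. Suppose that $e(x,y)\odot V_x\subseteq V_y$ for all $x,y$, or that $e(x,y)\odot V_y\subseteq V_x$ for all $x,y$. Then every $V_x$ equals $\mathbb R^K$.*

*Proof.* For each closed path through $x$, form the entrywise product of the vectors $e(\cdot,\cdot)$ along it. The space $V_x$ contains the unital algebra generated by these products. It suffices to show that this algebra separates coordinates.

If it does not separate $u$ from $v$, then $r=e_u/e_v$ satisfies $r(x,y)r(y,x)=1$ and $r(x,y')r(y',y)r(y,x)=1$. Thus $r(y',y)=d(y)/d(y')$ with $d=r(x,\cdot)$. Taking row sums gives $e_vd=d$. Hence $d$ is constant and $e_u=e_v$, so $u=v$. □

**Lemma 2 (Predictive spaces).** *Let $O_x(\omega)\in\mathbb R^K$ list the probabilities of the word $\omega$ after record $x$, given each value of the next regime.*

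1. *The vectors $O_x(\omega)$ span $\mathbb R^K$.*
2. *On $\mathcal H_x$, each of the families $(\phi_u)$ and $(\psi_u)$ spans $F_x$.*
3. *All the spaces $F_x,R_x,R_x^+$ have one dimension $k$. Each $\Gamma_{xy}$ is invertible, and $e(x,y)\odot R_x=R_y^+$.*
4. *If $\mathbf 1\in R_x$ for every $x$, then $k=K$.*

*Proof.* We have $O_x(\emptyset)=\mathbf 1$ and $O_x(y\omega)=e(x,y)\odot\Pi_yO_y(\omega)$. The matrix $\Pi_y$ maps any subspace containing $\mathbf 1$ onto itself, so Lemma 1 gives part 1.

Since $\mathbb P(\omega\mid h)=\rho(h)\cdot O_x(\omega)$, the $\phi_u$ span $F_x$. Both families have the constant function in their span, so (5) gives part 2.

Equality of row and column rank yields $\dim R_x=\dim R_x^+=\dim F_x$. By (5), $e(x,y)\odot R_x\subseteq R_y^+$ for all $x,y$. All dimensions therefore agree, and these inclusions are equalities. Also $\Gamma_{xy}\psi_u=e_u(x,y)\phi_u$, so $\Gamma_{xy}$ is onto. This proves part 3.

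If $\mathbf 1\in R_x$, then (5) gives $R_x^+\subseteq R_x$. Lemma 1 now proves part 4. □

A model with $k=K$ is reduced, because the posteriors of clones are linearly dependent on $\mathcal H_x$. The records form a first-order Markov chain exactly when $k=1$.

### B.2 Convexity of the identified set

Fix $\mathbb P$ and $\tau$. A *mode* is a pair $(e,\psi)$ satisfying (5), with $\phi$ defined by the second equation there. Here $e$ is a positive stochastic matrix, and $\psi$ is a positive function on histories whose restriction to each $\mathcal H_x$ lies in $F_x$. By Lemma 2, each regime of a model with law $\mathbb P$ and scale $\tau$ is a mode. The definition involves no other regime.

**Lemma 3 (Assembling modes).** *A mode is determined by its matrix $e$. Let finitely many distinct modes have positive weights satisfying $\sum_u\pi_u=1$ and $\sum_u\pi_u\phi_u\equiv1$. Then they are the regimes of a refresh model with law $\mathbb P$ and scale $\tau$.*

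*Proof.* Let $\delta=\psi-\tilde\psi$ for two modes with the same $e$. Stationarity gives $\mathbb P(y)f(y)=\sum_x\mathbb P(xy)f(xy)$ for every $f\in F_y$. By (5), the function $m(y)=\mathbb P(y)\delta(y)$ therefore satisfies

$$m(y)=\sum_x m(x)\,\alpha_x\,e(x,y).$$

Since $\max_x\alpha_x<1$, taking $\ell_1$ norms gives $m=0$. Induction in (5) gives $\delta=0$.

For the second claim, start the proposed model with $Y_0\sim\mathbb P$ and $U_1\sim\pi\odot\phi(Y_0)$. If its filter at $h$ is $\pi\odot\phi(h)$, then its next-record probability is

$$\sum_u\pi_u\phi_u(h)e_u(x,y)=\mathbb P(y\mid h)\sum_u\pi_u\psi_u(hy)=\mathbb P(y\mid h),$$

and its next filter is $\pi\odot\phi(hy)$. So its records have law $\mathbb P$. This law is shift invariant, and hence is the model's stationary record law. By the first claim, the model's own modes are the given ones. □

For a clone class $I$, the function $\sum_{u\in I}\pi_u\psi_u/\pi_I$ and the matrix (3) form a mode. Merging all clone classes thus gives an equivalent reduced model with the same $\tau$.

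### B.3 Regimes that differ in an interaction

**Lemma 4 (One interaction suffices).** *Suppose two regimes of $\theta$ differ in an interaction. Then every equivalent refresh model, including $\theta$, has exactly $k$ regimes and the same $\tau$.*

*Proof.* Fix a record $o$. There are records $x,y$ for which the cross ratio

$$\chi_u=\frac{e_u(o,o)\,e_u(x,y)}{e_u(o,y)\,e_u(x,o)}$$

is not constant in $u$. On $F_o$, define

$$Z=\Gamma_{oy}\Gamma_{xy}^{-1}\Gamma_{xo}\Gamma_{oo}^{-1},\qquad Z^+=\Gamma_{oo}^{-1}Z\,\Gamma_{oo}.$$

Then $Z\phi_u=\phi_u/\chi_u$ and $Z^+\psi_u=\psi_u/\chi_u$, so both operators are diagonalizable. The constant function $\sum_u\pi_u\psi_u$ has a positive component in at least two eigenspaces of $Z^+$. It is therefore not an eigenvector.

Suppose $\sum_uc_u\phi_u=0$ on $\mathcal H_o$. The sum then vanishes over each level set $I$ of $\chi$. By (5),

$$\alpha_o\sum_{u\in I}c_u\psi_u=-(1-\alpha_o)\sum_{u\in I}c_u.$$

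The left side lies in one eigenspace of $Z^+$, so the constant on the right is zero. Thus every vector orthogonal to $R_o$ is orthogonal to $\mathbf 1$, which means $\mathbf 1\in R_o$. As $o$ was arbitrary, Lemma 2 gives $k=K$.

Fix a level set $I$. The components of the constant function in the corresponding eigenspaces of $Z$ and $Z^+$ are $\rho_I=\sum_{u\in I}\rho_u$ and $\rho_I^+=\sum_{u\in I}\rho^+_u$. Both are determined by $\mathbb P$. The second is nonconstant because the $\psi_u$ are linearly independent. The identity $\rho_I=\alpha_o\rho_I^++\text{constant}$ therefore determines $\alpha_o$, and hence $\tau$.

An equivalent model has the same nonscalar operator $Z$. Its cross ratios are therefore nonconstant too, and the whole argument applies to it. □

### B.4 Uniqueness at a fixed persistence scale

**Proposition 5 (A linear relation forces three clones).** *In a refresh model, suppose that $c\ne0$ satisfies $\sum_uc_u=0$ and $\sum_uc_u\phi_u(h)=0$ for all histories $h$. Then the model contains three mutual clones.*

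*Proof.* The relation gives $k<K$. By Lemma 4, no two regimes differ in an interaction. We can therefore write

$$e_u(x,y)=\kappa(x,y)\frac{b_u(y)}{a_u(x)},\qquad a_u=\kappa b_u,$$

with a positive matrix $\kappa$ and positive vectors $a_u,b_u\in\mathbb R^{\mathcal Y}$. Put $s_u=b_u/a_u$. The ray of $b_u$ determines $e_u$, and $b_u$ is the Perron vector of $\operatorname{diag}(s_u)\kappa$. Consequently,

$$\text{the }b_u\text{ are pairwise nonproportional, and the }s_u\text{ are distinct.}\tag{6}$$

Write $a(x)=(a_u(x))_u$ and $b(x)=(b_u(x))_u$. By Lemma 2(3), there is one $k$-dimensional space $L\subseteq\mathbb R^K$ such that

$$R_x=a(x)\odot L,\qquad R_x^+=b(x)\odot L\qquad\text{for all }x.$$

It contains a strictly positive vector. The vector $c$ is orthogonal to every $R_x$. Since $\sum_uc_u=0$, it is also orthogonal to every $R_x^+$. Hence

$$\sum_uc_u\lambda_ua_u=\sum_uc_u\lambda_ub_u=0\qquad\text{for all }\lambda\in L.\tag{7}$$

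If $k=1$, all regimes are clones, and (6) and (7) show that there are at least three. Assume from now on that $k\ge2$.

*Step 1: coordinates along an edge.* The polytope $\mathcal P=\{\lambda\in L:\lambda\ge0,\ \sum_u\lambda_u=1\}$ has dimension $k-1$. Take an edge with endpoints $\lambda^0,\lambda^1$. Put $w=\lambda^0+\lambda^1$, let $J$ be its support, and set $t_u=\lambda^1_u/w_u$ for $u\in J$.

Faces of $\mathcal P$ are obtained by setting coordinates to zero. The vectors of $L$ supported in $J$ are therefore spanned by $w$ and $w\odot t$. Each endpoint has support smaller than $J$, so $t$ takes both values $0$ and $1$.

Let $p_x$ and $q_x$ be the averages of $t$ with weights proportional to $\pi_uw_ua_u(x)$ and $\pi_uw_ub_u(x)$, respectively. Both lie in $(0,1)$. Since $a_u=\kappa b_u$, each $p_x$ is an average of all the $q_y$ with strictly positive weights.

The space $R_x\cap\pi^\perp$ is spanned by the differences $\phi(h)-\phi(h')$ over $\mathcal H_x$. Likewise, $R_x^+\cap\pi^\perp$ is spanned by the differences of $\psi$. By (5), these two spaces are equal. Their vectors supported in $J$ form a line, which is spanned both by $a(x)\odot w\odot(t-p_x)$ and by $b(x)\odot w\odot(t-q_x)$. Thus

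$$s_u(x)\,(t_u-q_x)=\eta_x\,(t_u-p_x)\qquad(u\in J)\tag{8}$$

for some $\eta_x$. Taking $t_u=0$ shows that $\eta_x>0$. For each record $x$, (8) leaves two cases:

- **(i)** If $p_x\ne q_x$, then no $t_u$ equals $q_x$, and $s_u(x)$ is an injective function of $t_u$.
- **(ii)** If $p_x=q_x$, then $s_u(x)=\eta_x$ whenever $t_u\ne q_x$.

If all the $q_y$ were equal, case (ii) would hold at every record. Regimes with $t_u=0$ and $t_u=1$ would then have the same $s_u$, contrary to (6). Hence $q_*=\min_yq_y$ satisfies $0<q_*<p_x$ for all $x$.

*Step 2: an unbounded Perron root.* Define

$$M(z)=\operatorname{diag}\Big(\eta_x\frac{z-p_x}{z-q_x}\Big)_{x\in\mathcal Y}\,\kappa.$$

For $z<q_*$ this matrix is positive, so its Perron root $r(z)$ is real analytic there. If $t_u=0$, then $M(0)b_u=b_u$, so $r(0)=1$. As $z\uparrow q_*$, a diagonal entry tends to infinity, so $r(z)\to\infty$.

Suppose the rational function $\det(I-M(z))$ vanished identically. For $z$ near $0$, the only eigenvalue of $M(z)$ near $1$ is $r(z)$. Then $r=1$ near $0$, and by analyticity on all of $(-\infty,q_*)$. This is a contradiction. Thus $I-M(z)$ is invertible for all but finitely many $z$.

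*Step 3: the relation splits.* Consider the vector-valued rational function

$$f(z)=\sum_{u\in J}\frac{c_uw_u}{z-t_u}\,b_u.$$

Use (7) with $\lambda=w$, then (8), then (7) again:

$$
\begin{aligned}
(z-q_x)f_x(z)&=\sum_{u\in J}c_uw_ub_u(x)\frac{t_u-q_x}{z-t_u}\\
&=\eta_x\sum_{u\in J}c_uw_ua_u(x)\frac{t_u-p_x}{z-t_u}=\eta_x(z-p_x)\,(\kappa f(z))_x.
\end{aligned}
$$

So $f=Mf$, and Step 2 gives $f\equiv0$. All residues of $f$ vanish:

$$\sum_{u\in J:\ t_u=t^*}c_uw_ub_u=0\qquad\text{for every }t^*.\tag{9}$$

Call a nonempty set $\{u\in J:c_u\ne0,\ t_u=t^*\}$ a *cell* of the edge. By (6) and (9), every cell has at least three elements.

By (6) and (8), only one regime has $t_u=0$, so that regime has $c_u=0$. It follows that if $c_u\ne0$, then coordinate $u$ is positive at every vertex of $\mathcal P$. Otherwise, since it is positive at some vertex, connectedness would give an edge with $\lambda_u^0=0<\lambda_u^1$. The cells of each edge therefore partition the support of $c$.

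*Step 4: a smallest cell consists of clones.* Choose a cell $S$ of minimum size over all edges. For its edge, choose $x$ with $q_x=q_*$. Case (i) holds at $x$, so for some $\sigma$,

$$S=\{u:c_u\ne0,\ s_u(x)=\sigma\}.$$

Suppose another edge, with data $t',p',q',\eta'$, has $t'$ nonconstant on $S$. Since $s_u(x)$ is constant on $S$, that edge is in case (ii) at $x$. Pick $u\in S$ with $t'_u\ne q'_x$. Every member $v$ of the cell of $u$ for that edge has $s_v(x)=\eta'_x=\sigma$. That cell is thus a proper subset of $S$, contradicting minimality.

So $t'$ is constant on $S$ for every edge, and adjacent vertices have proportional restrictions to $S$. The edge graph is connected and the vertices span $L$. Hence the restriction of $L$ to $S$ has dimension one. For $u,v\in S$ and $h\in\mathcal H_y$, the ratio $\phi_u(h)/\phi_v(h)$ is therefore a constant multiple of $a_u(y)/a_v(y)$. The members of $S$ are mutual clones, and $|S|\ge3$. □

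**Theorem 6 (Uniqueness of the reduced model).** *Two refresh models with the same $\tau$, and any numbers of regimes, are equivalent if and only if merging their clone classes gives the same model. In particular, a $K$-regime model is the only model with its law, its $\tau$ and at most $K$ regimes if and only if it is reduced.*

*If the law is not first-order Markov, only finitely many values of $\tau$ admit a model with that law.*

*Proof.* Merging preserves the law, so it suffices to show that equivalent reduced models $\theta,\theta'$ with the same $\tau$ coincide. Take the union of their modes, and extend $\pi$ and $\pi'$ by zero. By Lemma 3, the weights $(\pi+\pi')/2$ make this union a refresh model with the same law.

If $c=\pi-\pi'$ is nonzero, Proposition 5 gives three mutual clones in the union. Two of them belong to one of the original models. They are clones there too, because being clones is a property of the functions $\phi_u$ alone. This is a contradiction, so $\theta=\theta'$.

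For the last claim, define $(\Gamma f)_x=\sum_y\Gamma_{xy}f_y$ on $\bigoplus_xF_x$, and let $A_\tau$ multiply $F_x$ by $\alpha_x$. Summing (5) over $y$ gives $\Gamma(\psi_u-1)=A_\tau(\psi_u-1)$. If $k\ge2$, some $\psi_u-1$ is nonzero, so $\det(\Gamma-A_\tau)=0$. This determinant is a finite real linear combination of exponentials in $1/\tau$. The term $\exp\{-k\sum_x\Delta(x)/\tau\}$ has coefficient $\pm1$. A nonzero combination of this kind has finitely many real zeros. □

### B.5 Identification of the persistence scale

**Theorem 7 (Full identification).** *Let $\theta,\theta'$ be equivalent refresh models with $K\ge2$ and $K'$ regimes. Then $\theta=\theta'$ in each of the following cases.*

*(a) Two regimes of $\theta$ differ in an interaction.*

*(b) There are at least two gap values, and in both models $e_u(x,y)$ does not depend on the gap coordinates of $x$ and $y$.*

*(c) $k=K\ge3$ and $K'\le K$.*

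*Proof.* By Theorem 6, it suffices to show that both models are reduced and that $\tau=\tau'$. In case (a), this is Lemma 4.

*Case (b).* Let $x,\tilde x$ differ only in their gap. Lemma 2(3) gives $R_x=R_{\tilde x}$. Changing the last record of $h\in\mathcal H_x$ to $\tilde x$ produces a history $\tilde h$ with $\psi(\tilde h)=\psi(h)$. Thus $R_x$ contains $\alpha\psi(h)+(1-\alpha)\mathbf 1$ for two values of $\alpha$, and so contains $\mathbf 1$. By Lemma 2(4), $K=k=K'$.

Choose $h,h'\in\mathcal H_x$ and $\omega$ with $\mathbb P(\omega\mid h)\ne\mathbb P(\omega\mid h')$. Since $O_x=O_{\tilde x}$,

$$\frac{\mathbb P(\omega\mid\tilde h)-\mathbb P(\omega\mid\tilde h')}{\mathbb P(\omega\mid h)-\mathbb P(\omega\mid h')}=\frac{\alpha_{\tilde x}}{\alpha_x}.$$

This ratio determines $\tau$.

*Case (c).* Since $k\le K'$, both models have $k$ regimes and are reduced. Suppose $\tau\ne\tau'$. Treat posteriors as row vectors. By Lemma 2, there are invertible matrices $G_x,H_x$ with unit row sums such that $\rho'=\rho G_x$ and $\rho'^+=\rho^+H_x$ on $\mathcal H_x$. The two filter updates give

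$$G_x(u,v)\,e'_v(x,y)=e_u(x,y)\,H_y(u,v),\qquad \alpha_xG_x-\alpha'_xH_x=\mathbf 1m_x^\top\tag{10}$$

for vectors $m_x$ whose entries sum to $\alpha_x-\alpha'_x\ne0$.

By (10), all the $G_x$ and $H_y$ have the same zero pattern. Suppose column $v$ contains a zero. Then $m_x(v)=0$ for all $x$. Take a nonzero entry $(u,v)$ and put $g(x)=|G_x(u,v)|$. Summing (10) over $y$ in absolute value gives

$$g(x)=\sum_ye_u(x,y)\,\frac{\alpha_y}{\alpha'_y}\,g(y).$$

The ratios $\alpha_y/\alpha'_y$ are all above one or all below one. The equation then fails at a minimum or a maximum of $g$. So there are no zero entries.

Fix $x$, and put $\sigma_u=1/e_u(x,x)$ and $\sigma'_v=1/e'_v(x,x)$. Taking $y=x$ in (10) gives

$$G_x(u,v)\,(\alpha_x-\alpha'_x\sigma_u/\sigma'_v)=m_x(v).$$

If some $m_x(v)$ were zero, $\sigma$ would be constant. A column with $m_x(v')\ne0$ would then be constant, which is impossible for an invertible matrix with $G_x\mathbf 1=\mathbf 1$. Therefore

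$$\frac1{G_x(u,v)}=\frac{\alpha_x-\alpha'_x\sigma_u/\sigma'_v}{m_x(v)},\qquad \frac1{H_x(u,v)}=\frac{\alpha_x\sigma'_v/\sigma_u-\alpha'_x}{m_x(v)}.$$

The $\sigma_u$ are distinct, since $G_x$ has no equal rows. The columns of the entrywise reciprocal of $H_x$ lie in $\operatorname{span}(\mathbf 1,1/\sigma)$ and are not all proportional. Their span thus contains $\mathbf 1$, and the same holds for every $H_y$.

The first equation in (10) now puts $(1/e_u(x,y))_u$ in the column span of the entrywise reciprocal of $G_x$. Hence $1/e_u(x,y)=c_y+d_y\sigma_u$ for some numbers $c_y,d_y$. So the equation

$$\sum_y\frac1{c_y+d_yz}=1$$

holds at the $K$ distinct points $z=\sigma_u$. All denominators are positive on the convex hull of these points, and the term $y=x$ is $1/z$. The left side is therefore strictly convex there and takes the value one at most twice. This contradicts $K\ge3$. □

**The rank condition is generic.** Suppose costs depend only on the action. With a zero anchor, $e(x,y)$ does not depend on $x$, so neither does $R_x$. This common space contains the stationary mean of $\phi$. That mean is $\mathbf 1$, because gaps are drawn independently of the regime. Hence $k=K$. A minor witnessing this rank is analytic in the parameters, so $k=K$ for almost every anchor.

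### B.6 Finite records and partial overlap

**Proposition 8 (Finite horizon).** *Start two refresh models with $K$ and $K'$ regimes from one record, with arbitrary regime distributions. If they agree on all words of length $2(K+K')-1$, they agree on all words.*

*Proof.* Let $V_x^n\subseteq\mathbb R^{K+K'}$ be spanned by the vectors $(O_x(\omega),O'_x(\omega))$ with $|\omega|\le n$. Then $V_x^{n+1}=\sum_yN_{xy}V_y^n$ for invertible matrices $N_{xy}$. Thus $\dim V_x^{n+1}\ge d_n:=\max_y\dim V_y^n$.

If $d_{n+2}=d_n$, then $V_x^{n+1}=V_x^{n+2}$ for all $x$, and the spaces never grow again. Since $d_0=1$ and $d_n\le K+K'$, this happens for some $n\le2(K+K')-2$. The difference between the two models' word probabilities is a linear functional on these spaces, which proves the claim. □

Now allow arbitrary gap and context sets, including continuous ones. Keep the independence part of Assumption A, and let a strongly connected directed graph specify which records may follow which. A *core* is a finite set $\mathcal A\times\mathcal D_0\times\Xi_0$ within which every transition is allowed. One gap and one context suffice to form a core.

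**Corollary 9 (Overlap is needed only on a core).** *Suppose the regimes of $\theta$ are distinct on a core and satisfy there either the condition of Theorem 7(a) or $k=K\ge3$. Any model with at most $K$ regimes and the same action probabilities at all feasible histories has the same $\tau$, $\pi$, choice kernels and initial regime distribution.*

*Proof.* Follow a feasible history into the core, and continue with uniform draws from $\mathcal D_0\times\Xi_0$. The two restricted models are equivalent, after combining any competing regimes that coincide on the core. Theorem 7 shows that they are equal. In particular, no regimes were combined.

By Lemma 2(1), the two filters agree at every history ending in the core. At each core record these filters span $\mathbb R^K$, because the stationary filters do and are limits of their averages.

Suppose the filters agree on a set of histories ending in $x$ and span $\mathbb R^K$ there. Equal action probabilities then force equal choice kernels at $x$. The filter update is an invertible linear map followed by normalization, so the same property holds at each successor of $x$. Strong connectivity gives equality of all kernels. Inverting the updates along a path from the first record to the core gives equality of the initial distributions. □

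This establishes the conclusion of the source paper's Assumption 1 under conditions on the model and the feasible histories.

### B.7 Unrestricted transition matrices

Let $\Theta_K$ consist of the parameters $(\gamma,\vartheta_1<\dots<\vartheta_K,\Pi)$ of (4), with $\Pi$ positive and stochastic. The ordering fixes the labels. For $x,y\in\{0,1\}$, put $D_{xy}=\operatorname{diag}e(x,y)$, and let $B=D_{11}-D_{01}$.

The transition operator of the chain $(a_{m-1},U_m)$ acts on $f=(f_0,f_1)\in\mathbb R^{2K}$ by $(Tf)_x=\sum_yD_{xy}\Pi f_y$. In the coordinates $(f_0,f_1-f_0)$,

$$T=\begin{pmatrix}\Pi&D_{01}\Pi\\0&B\Pi\end{pmatrix}.\tag{11}$$

The subspace $W_0=\{f_0=f_1\}$ is invariant and carries the spectrum of $\Pi$. Other invariant subspaces can take over this role.

For invertible $G_0,G_1$ and $\Pi$, put $M_{xy}=G_x^{-1}D_{xy}\Pi G_y$. The shared coefficient gives $D_{11}D_{01}^{-1}=e^\gamma D_{10}D_{00}^{-1}$, and hence

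$$M_{11}M_{01}^{-1}=e^\gamma M_{10}M_{00}^{-1}.\tag{12}$$

**Lemma 10 (Invariant subspaces give models).** *Fix $\theta^*\in\Theta_K$ with $\Pi^*$ invertible. Let $\theta$ be sufficiently close to $\theta^*$. Let $W$ be a $K$-dimensional $T_\theta$-invariant subspace that contains $\mathbf 1$ and is sufficiently close to $W_0$. Then some $\theta'\in\Theta_K$ is equivalent to $\theta$, has the same $\gamma$, and has $\Pi'$ similar to $T_\theta|_W$.*

*Proof.* Choose a basis matrix $G$ of $W$ with blocks $G_0=I$ and $G_1$ near $I$. Then $G\mathbf 1=\mathbf 1$. Define $\Pi'$ by $TG=G\Pi'$. It is near $\Pi^*$, has unit row sums, and equals $M_{x0}+M_{x1}$ for both $x$.

Put $E_x=M_{x1}\Pi'^{-1}$. The matrix $E_0$ is near $D^*_{01}$, whose diagonal entries are distinct and lie in $(0,1)$. So $E_0$ is diagonalized by a real matrix $S$ near $I$. Rescale the columns of $S$ so that $S\mathbf 1=\mathbf 1$, and replace $G$ by $GS$. Now $\Pi'$ is positive and stochastic, and $E_0=\operatorname{diag}\Lambda(\vartheta'_u)$ with increasing $\vartheta'_u$.

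Equation (12) reads $E_1E_0^{-1}=e^\gamma(I-E_1)(I-E_0)^{-1}$. Its solution is

$$E_1=e^\gamma E_0\,(I-E_0+e^\gamma E_0)^{-1}=\operatorname{diag}\Lambda(\gamma+\vartheta'_u).$$

We have obtained $\theta'\in\Theta_K$ with

$$D_{xy}\Pi\,G_y=G_x\,D'_{xy}\Pi'.\tag{13}$$

Start $\theta'$ with $y_0\sim\mathbb P$ and regime distribution $\rho(y_0)G_{y_0}$, which is positive because $G_{y_0}$ is near $I$. Products of (13) telescope, so the two models give every word the same probability. □

**Theorem 11 (Exponential ambiguity).** *Let $K\ge2$, and let $N(\theta)$ be the number of points of $\Theta_K$ equivalent to $\theta$.*

*(a) For Lebesgue-almost every $\theta$, $N(\theta)\le\binom{2K-1}{K-1}$, and all these points have the same $\gamma$.*

*(b) On a nonempty open subset of $\Theta_K$, there are at least $\max\{2,\binom{2K-4}{K-2}\}$ equivalent points with the same $\gamma$.*

*Proof of (a).* Almost every $\theta$ has $\Pi$ invertible, $T$ with simple spectrum, and $\dim F_0=\dim F_1=K$. Indeed, $\Theta_K$ is connected, and each property follows from the nonvanishing of an analytic function. It suffices to exhibit each property once. The dimension condition holds for $\gamma=0$ and a refresh matrix, by the end of Appendix B.5. The other two hold when $\Pi$ is invertible with simple spectrum and $B$ is close to a small nonzero multiple of $I$. Such a $B$ arises from small $\gamma\ne0$ and nearly equal intercepts.

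Let $\theta'$ be equivalent to such a $\theta$. The space $F_x$ lies in the span of each model's $K$ posteriors, so both families are bases of it. Thus $\rho'=\rho G_x$ on $\mathcal H_x$, with $G_x$ invertible and $G_x\mathbf 1=\mathbf 1$.

The update $\mathbb P(y\mid h)\rho(hy)=\rho(h)D_{xy}\Pi$ gives (13). So $\Pi'$ is invertible, and (12) gives $\gamma'=\gamma$. Summing (13) over $y$ gives $TG=G\Pi'$. The column space of $G$ is therefore a $K$-dimensional invariant subspace containing $\mathbf 1$. Since the spectrum is simple, there are at most $\binom{2K-1}{K-1}$ such subspaces.

Suppose $\theta'$ and $\theta''$ give the same subspace. Their bases satisfy $G''=G'S$ with $S\mathbf 1=\mathbf 1$, and (13) gives $D'_{xy}\Pi'S=SD''_{xy}\Pi''$. Summing over $y$ yields $\Pi'S=S\Pi''$, and then $D'_{01}S=SD''_{01}$. Both diagonal matrices have strictly increasing entries. They are therefore equal, and $S$ is diagonal. So $S=I$ and $\theta'=\theta''$.

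*Proof of (b).* We construct a parameter at which the two diagonal blocks of (11) join in one long Jordan block, and then split that block. First let $K\ge3$ and $n=K-2$.

*Step 1: matching eigenvalues.* Fix distinct $\beta_1,\dots,\beta_K\in(0,1)$ with mean $\bar\beta$, and put $B=\operatorname{diag}(\beta_u)$. Identify polynomials in $z$ of degree below $K$ with their vectors of values at the $\beta_u$. Set $P_0=1$ and $P_1=z-\bar\beta$. For $1\le j\le n$, define

$$\tilde P_j=P_j+P_{j-1}+c_j,\qquad P_{j+1}=z\tilde P_j-P_j,$$

where the constant $c_j$ gives $z\tilde P_j$ mean zero over the $\beta_u$. Then $P_0,\dots,P_{K-1}$ are monic of successive degrees, and all but $P_0$ have mean zero.

Since $P_{K-1}(0)=\pm\bar\beta\ne0$, the polynomial representing $B^{-1}P_{K-1}$ has degree exactly $K-1$. Let $\ell\ne0$ be its leading coefficient. Define $\Pi$ by

$$\Pi P_0=P_0,\qquad \Pi P_j=\varepsilon\tilde P_j\quad(1\le j\le n),\qquad \Pi P_{K-1}=\varepsilon^2B^{-1}P_{K-1}.\tag{14}$$

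As $\varepsilon\to0$, this matrix tends to $\mathbf 1\mathbf 1^\top/K$. It is thus positive and stochastic for small $\varepsilon>0$.

In the basis $(P_j)$, the matrix $\Pi$ is upper triangular with diagonal $1,\varepsilon,\dots,\varepsilon,\ell\varepsilon^2$. Also

$$B\Pi P_0=\bar\beta P_0+P_1,\qquad B\Pi P_j=\varepsilon(P_j+P_{j+1})\quad(1\le j\le n),\qquad B\Pi P_{K-1}=\varepsilon^2P_{K-1}.$$

For small $\varepsilon$, each of $\Pi$ and $B\Pi$ therefore has exactly one Jordan block at $\varepsilon$, of size $n$.

*Step 2: joining the blocks.* Let $l$ be a left eigenvector of $\Pi$ and $d$ a right eigenvector of $B\Pi$, both for $\varepsilon$. By (11), the kernel of $T-\varepsilon I$ has dimension one provided that

$$l^\top D_{01}\Pi d=\varepsilon\sum_u l_ud_u\,\Lambda(\vartheta_u)/\beta_u\ne0.\tag{15}$$

By (14), $l$ annihilates all polynomials of degree at most $K-3$. It therefore has at least $K-1$ nonzero entries. The vector $d$ has at least two nonzero entries, because it is an eigenvector of a positive matrix. Hence $l_ud_u\ne0$ for some $u$.

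Choose $\gamma$ with $\tanh(\gamma/4)>\max_u\beta_u$. Each equation $\Lambda(\gamma+\vartheta_u)-\Lambda(\vartheta_u)=\beta_u$ then has two simple solutions. Changing the solution at an index with $l_ud_u\ne0$ changes the sum in (15), so some choice of solutions satisfies (15). The intercepts are distinct because the $\beta_u$ are. After relabeling, we obtain $\theta^*\in\Theta_K$ for which $\Pi^*$ is invertible and $T^*$ has a single Jordan block at $\varepsilon$, of size $2n$.

*Step 3: splitting the block.* In the middle equations of (14), replace $\varepsilon$ by distinct nearby numbers $\varepsilon_j$. Keeping this $\Pi$, move the intercepts so that $B$ becomes $(1+\delta)B$. The eigenvalues near $\varepsilon$ become $\varepsilon_j$ and $(1+\delta)\varepsilon_j$, which are all distinct for small $\delta\ne0$. So every neighborhood of $\theta^*$ contains a nonempty open set on which these $2n$ eigenvalues are real and distinct.

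For $\theta$ in such a set, choose any $n$ of them, and let $V$ be the span of their eigenvectors. As $\theta\to\theta^*$, every limit point of $V$ is an $n$-dimensional $T^*$-invariant subspace with sole eigenvalue $\varepsilon$. A single Jordan block has only one invariant subspace of each dimension. Here it is the generalized $\varepsilon$-eigenspace of $\Pi^*$ inside $W_0$. By compactness of the Grassmannian, all choices of $V$ converge to that subspace.

Add to $V$ the vector $\mathbf 1$ and the eigenvector in $W_0$ for the eigenvalue of $\Pi$ near $\ell\varepsilon^2$. The resulting invariant subspace converges to $W_0$. In a small enough neighborhood of $\theta^*$, Lemma 10 therefore applies to all $\binom{2n}{n}$ choices. The resulting transition matrices have different spectra, so the models are distinct.

*The case $K=2$.* Take $B$ as above and $\Pi=\alpha I+(1-\alpha)\mathbf 1\mathbf 1^\top/2$. The Perron root of $B\Pi$ lies between $\min_u\beta_u$ and $\max_u\beta_u$. By continuity, it equals $\alpha$ for some $\alpha\in(0,1)$. Steps 2 and 3 now apply with $n=1$, $\varepsilon=\alpha$, $l=(1,-1)$ and $d>0$. Only $B$ is perturbed, and only $\mathbf 1$ is added to $V$. This gives two models on an open set. □

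## C Limitations

The results concern population identification and give no estimation rates. The effect of earlier actions on a choice must pass through the previous action or through a context that has overlap on a core. Contexts that encode the entire history, or a time index that never repeats, are not covered. Some restriction is unavoidable, since one regime with an unrestricted anchor on full histories reproduces any positive action law.

One case of the refresh model remains partly open. For a reduced model with $2\le k<K$, we prove uniqueness at each $\tau$ and finiteness of the set of compatible $\tau$, but we do not determine whether that set is a single point.

Theorem 11 concerns binary actions without further context. It also treats the initial regime distribution as unknown, as do the examples of Section 4. Informative covariates or a known initial distribution may remove those ambiguities.
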